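# The Price of Intolerance: Approximate Equilibria in Swap Schelling Games with Concave Single-Peaked Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In Single-Peaked Swap Schelling Games, agents of two types who prefer mixed neighborhoods trade locations on a graph. Bilò, Bilò, Lenzner and Molitor showed that tolerant agents have equilibria on special graph classes, and that intolerant agents have none on the six-cycle. We measure how far from stable an arbitrary graph can be.

For concave utilities with peak $\Lambda$, every game has a placement in which no swap improves both agents by more than a factor of
$$\max\Big\{2(1-\Lambda),\ \sqrt{3/2},\ \tfrac{\Lambda}{1-\Lambda}\Big\}.$$
The placement of the two types is computed in polynomial time without knowing the utilities. For $\Lambda\ge 3-\sqrt6\approx0.55$ and utilities of bounded slope, the factor $\Lambda/(1-\Lambda)$ is optimal. Beating it is NP-hard, even if an exact equilibrium is promised.

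More generally, for every continuous concave utility that vanishes at both ends, one measure of intolerance determines the optimal factor up to a factor of about two. The lower bounds hold for groups of equal size. In contrast, for every fixed minority share strictly between $0$ and $1/2$, a constant factor is achievable however intolerant the agents are, even against coalitions.

## 1 Introduction

Many cities are divided into ethnically homogeneous districts. Schelling [1971] explained how mild individual preferences can produce this pattern. The strategic versions of his model ask which placements are stable, in the sense that no residents have a reason to move.

Most of these games assume that agents never object to having more neighbors of their own type. Motivated by survey data, Bilò et al. [2022] instead let the utility peak at a fraction $\Lambda\in(0,1)$ of same-type neighbors. For *tolerant* agents, with $\Lambda\le 1/2$, they proved that equilibria exist on almost regular graphs. For $\Lambda>1/2$, they showed that the six-cycle has no equilibrium, and they concluded that tolerance is necessary for stability.

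These results do not say how much tolerance matters. The positive results need special graphs. With concave utilities, the six-cycle becomes stable once agents ignore gains of a factor of two, whatever their peak. Does tolerance keep every city nearly stable? Can intolerance make a city arbitrarily unstable? We answer both questions with yes, and we determine the rate at which instability grows with intolerance.

**Model.** A game is played on a connected graph $G=(V,E)$ with $n$ nodes and $m$ edges. The degree of a node $v$ is $\delta(v)$. There are $b$ blue and $n-b$ red agents, where $1\le b\le n/2$. The game is *balanced* if $b=n/2$.

A *placement* puts one agent on each node and thereby colors $G$. Let $s(v)$ be the number of neighbors of $v$ with the color of $v$, and let $a(v)$ be the number with the other color. Define
$$f(v)=\frac{s(v)+1}{\delta(v)+1},\qquad g(v)=1-f(v)=\frac{a(v)}{\delta(v)+1}.$$
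We call $f(v)$ the *share* of the agent on $v$. She is *segregated* if $a(v)=0$. Agent $i$ on node $v$ has utility $p_i(f(v))$.

A function $p:[0,1]\to[0,1]$ is *admissible* if it is continuous and concave, has maximum $1$, and satisfies $p(0)=p(1)=0$. Plateaus are allowed. The *intolerance* of $p$ is
$$\iota(p)=\sup_{0<x\le1/2}R_p(x),\qquad\text{where } R_p(x)=\frac{p(1-x)}{p(x)}.$$
This is the largest factor by which an agent prefers being in the majority to being in the mirror-image minority.

An admissible function is *$\Lambda$-peaked* if it increases strictly on $[0,\Lambda]$, has finite slope at $0$, and satisfies
$$p(x)=p(\rho(1-x))\ \text{ for } x\in[\Lambda,1],\qquad\text{where }\rho=\frac{\Lambda}{1-\Lambda}.$$
These are the concave utilities of bounded slope in the model of Bilò et al. [2022]. The basic example is $\min\{x/\Lambda,(1-x)/(1-\Lambda)\}$.

For $\alpha\ge1$, a swap of two agents is *$\alpha$-profitable* if each of them obtains more than $\alpha$ times her previous utility. A placement without such a swap is an *$\alpha$-approximate swap equilibrium* ($\alpha$-SE). A $1$-SE is an exact swap equilibrium. The *instability* $\mathsf{inst}(p)$ is the infimum of all $\alpha$ such that every game with common utility $p$ has an $\alpha$-SE.

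**Related Work.** Strategic Schelling games were introduced by Chauhan et al. [2018], and their dynamics were studied further by Echzell et al. [2019]. For monotone utilities, equilibria can fail to exist [Agarwal et al., 2021], and deciding their existence is NP-hard [Kreisel et al., 2021].

The closest work is Bilò et al. [2022]. Besides the results above, they obtain equilibria on bipartite graphs and an improving cycle, both for $\Lambda=1/2$. We use two of their observations. Nobody gains by swapping with a non-adjacent agent of the other color who has no neighbor of her own color. Segregated agents, on the other hand, are willing partners in almost any swap.

Friedrich et al. [2023] study the variant in which agents jump to empty nodes, and Narayanan et al. [2023] study jumps by diversity-seeking agents. Gadea Harder et al. [2023] obtain $2$-approximate equilibria in a related resource selection game. There the utilities are monotone, deviations are unilateral, and resources have no capacities.

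Three of our tools come from other areas. The potential in Lemma 1 is modeled on Favaron's [1985] proof that $k$-dependent $k$-dominating sets exist. The recursion in Theorem 3 is the near-unanimity interpolation of Baker and Pixley [1975]. Theorem 4 follows the sample-and-repair approach of Ma and Wu [2025], who find bisections in which each node of high degree has almost a quarter of its neighbors on its own side. We need two-sided bounds at all degrees.

**Our Contribution.** Table 1 summarizes the results.

| Utilities | An $\alpha$-SE always exists for $\alpha=$ | An $\alpha$-SE can fail to exist for $\alpha<$ |
|---|---|---|
| $\Lambda$-peaked, $\Lambda\le 1/2$ | $\max\{2(1-\Lambda),\sqrt{3/2}\}$ | – |
| $\Lambda$-peaked, $1/2<\Lambda<3-\sqrt6$ | $\sqrt{3/2}$ | $\Lambda/(1-\Lambda)$ |
| $\Lambda$-peaked, $\Lambda\ge3-\sqrt6$ | $\Lambda/(1-\Lambda)$ | $\Lambda/(1-\Lambda)$ |
| any admissible $p$ | $\max\{2,\iota(p)\}$ | $\iota(p)/2-1/4$ |
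| any concave, $b\le(1/2-\varepsilon)n$ | $O_\varepsilon(n/b)$ | – |

*Table 1: Results on arbitrary connected graphs with two types. The first four rows are Corollaries 1 and 2. The last row is Theorem 4.*

Our main result is that, over all graphs, intolerance governs instability. For an admissible utility, some constant factor is always achievable if and only if $\iota(p)$ is finite. For $\Lambda$-peaked utilities with $\Lambda\ge3-\sqrt6$, the instability equals $\iota(p)=\Lambda/(1-\Lambda)$.

The upper bound (Theorem 1) allows every agent her own utility, and one coloring serves all such populations. Improving swaps need not find it, since they can cycle on a tree with arbitrarily large gains (Theorem 2).

The lower bounds hold for balanced games (Theorem 3). They also hold for small minorities, where they become NP-hardness results (Theorem 5). Between these extremes, intolerance can do only bounded damage (Theorem 4).

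We do not determine the exact instability for $\Lambda<3-\sqrt6$. In particular, we make no claim about exact equilibria for tolerant agents.

## 2 Preliminaries

Suppose that agents of different colors on nodes $u$ and $v$ swap. Let $e=1$ if $u$ and $v$ are adjacent, and $e=0$ otherwise. The agent arriving at $v$ has share $f'(v)=1-g'(v)$, where
$$f'(v)=\frac{a(v)+1-e}{\delta(v)+1},\qquad g'(v)=\frac{s(v)+e}{\delta(v)+1}\le f(v).\tag{1}$$
For adjacent nodes, this gives $f'(v)=g(v)$ and $g'(v)=f(v)$.

The next observation follows directly from concavity and nonnegativity.

**Observation 1.** *Let $p$ be concave and nonnegative, and let $0<x<1$.*

1. *If $x'\ge x$, then $p(x')\le\frac{x'}{x}\,p(x)$. If moreover $p(x')>p(x)$, then $p$ is increasing on $[0,x]$.*
2. *If $x'\le x$, then $p(x')\le\frac{1-x'}{1-x}\,p(x)$. If moreover $p(x')>p(x)$, then $p$ is decreasing on $[x,1]$.*

**Observation 2.** *If $p$ is $\Lambda$-peaked, then*
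$$\lim_{x\to0}R_p(x)=\rho,\qquad \iota(p)=\max\{1,\rho\},\qquad \frac1{p(1/2)}\le2\max\{\Lambda,1-\Lambda\}.$$

*Proof.* For all $x$ we have $p(x)=p(\min\{x,\rho(1-x)\})$. Hence $R_p(x)=p(\rho x)/p(x)$ for small $x$. This tends to $\rho$, because the slope at $0$ is finite and positive. Also, $R_p(1/2)=1$.

Now let $x\le1/2$. If $\rho\ge1$, then $\min\{1-x,\rho x\}\in[x,\rho x]$, so $p(1-x)\le\rho\, p(x)$ by Observation 1. If $\rho\le1$, then $\rho x\le\min\{x,\rho(1-x)\}\le\Lambda$, so $p(1-x)=p(\rho x)\le p(x)$.

The last bound is Observation 1 with $x=1/2$ and $x'=\Lambda$. ∎

Given a coloring with $b$ blue nodes, we obtain a placement by *serial choice*. The agents, in a fixed order, each pick a best remaining node of their color. Then no group of agents of one color can all gain by permuting their nodes. Such a permutation leaves the coloring unchanged, so the member who picked first does not gain.

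## 3 Existence of Approximate Equilibria

We call a node $v$ *sparse* if $s(v)<a(v)$, *tied* if $s(v)=a(v)$, and *crowded* if $s(v)>a(v)$. A sparse node has share at most $1/2$.

A maximum cut has no crowded node, but its color classes may have the wrong sizes. We therefore shrink the blue class, from a large cut down to an independent set, without skipping any size.

**Lemma 1.** *For every connected graph and every $1\le b\le n/2$, one can compute in polynomial time a coloring with exactly $b$ blue nodes that has one of the following types.*

- **(A)** *No node is crowded, and no bichromatic edge joins two tied nodes.*
- **(B)** *Every blue node is sparse, and every crowded node $v$ has $a(v)\ge2$.*
- **(C)** *Every blue node $u$ is sparse and has $s(u)\le1$, and no agent is segregated.*
- **(D)** *The blue nodes form an independent set.*

*If $b$ is at least the independence number of $G$, then no agent is segregated.*

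*Proof.* The algorithm passes through *checkpoints*, at which the coloring has one of the four types. It stops at the first checkpoint with exactly $b$ blue nodes. We ensure that every checkpoint has at least $b$ blue nodes.

*Phase A.* Start from any coloring with at least $n/2$ blue nodes, and repeat the following.

- If (A) fails, recolor a crowded node, or recolor both ends of a bichromatic edge between tied nodes. This increases the number of bichromatic edges. If necessary, exchange the two colors so that at least $n/2$ nodes are blue.
- If (A) holds, we are at a checkpoint. Unless we stop, recolor a tied blue node. This preserves the number of bichromatic edges. If there is no tied blue node, the phase ends.

The first step occurs at most $m$ times, and the second occurs at most $n$ times in a row. At the end all blue nodes are sparse and no node is crowded, so (B) holds.

*Phase B.* While some blue node has at least two blue neighbors, color it red and then perform the following repair step as long as possible:

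> Choose a crowded node $v$ with $a(v)\le1$ and color it blue. If $v$ has a blue neighbor that is now no longer sparse, color that neighbor red.

Before each repair step all blue nodes are sparse, so $v$ is red. After being recolored, $v$ is sparse. It has at most one blue neighbor. Hence the step keeps all blue nodes sparse and does not decrease their number. When no repair step applies, (B) holds and we are at a checkpoint. It has at most one blue node fewer than the previous checkpoint.

For termination, let $t(v)=1/2$ if $\delta(v)\le2$, and $t(v)=3/2$ otherwise. For the blue set $B$, define
$$\Psi=|E(G[B])|-\sum_{v\in B}t(v).$$
Every recoloring in this phase decreases $\Psi$ by at least $1/2$:

- Coloring $v$ blue changes $\Psi$ by $a(v)-t(v)$. Here either $a(v)=0$, or $a(v)=1$ and $\delta(v)\ge3$.
- Coloring $u$ red changes $\Psi$ by $t(u)-s(u)$. Here $s(u)\ge2$ or $s(u)\ge\delta(u)/2$. In both cases $s(u)\ge t(u)+1/2$.

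Since $-3n/2\le\Psi\le m$, the phase takes $O(n+m)$ recolorings. At its end (C) holds.

*Phase C.* While some blue node has a blue neighbor, color it red. Then, as long as some red node has no blue neighbor, color such a node blue. This restores (C) and gives a checkpoint. Each round loses at most one blue node and removes an edge from $G[B]$. At the end $B$ is independent.

*Phase D.* Color the blue nodes red one at a time, with a checkpoint after each step.

The algorithm thus reaches a checkpoint with exactly $b$ blue nodes. If $b$ is at least the independence number, this happens before Phase D. Colorings of types (A), (B) and (C) have no segregated agent. ∎

**Theorem 1.** *Consider a game in which each agent $i$ has an admissible utility $p_i$ of finite intolerance, and let*
$$\alpha=\max_i\ \max\Big\{\iota(p_i),\ \frac1{p_i(1/2)},\ \sqrt{3/2}\Big\}.$$
*Serial choice on the coloring of Lemma 1 yields an $\alpha$-SE. This coloring depends only on $G$ and $b$.*

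*Proof.* Suppose that agent $i$ on node $u$ and agent $j$ on node $v$ have an $\alpha$-profitable swap. By serial choice, their colors differ.

In type (D), the two agents must be adjacent, since otherwise the red one would become segregated. In the other types, nobody is segregated. So in all cases $a(u),a(v)\ge1$, and both agents have positive utility. Let $\gamma_i,\gamma_j>\alpha$ be the factors by which their utilities grow.

Say that an agent *rises* if the swap increases her share, and *falls* otherwise. Suppose that $i$ rises. By Observation 1, $p_i$ is increasing on $[0,f(u)]$ and $\gamma_i\le f'(v)/f(u)$. Moreover $p_i(f(u))<1/\alpha\le p_i(1/2)$, so $f(u)<1/2$. Symmetrically, if $i$ falls, then $\gamma_i\le g'(v)/g(u)$ and $f(u)>1/2$, so $u$ is not sparse. The same statements hold for $j$.

*Case 1: both agents rise.* Assume w.l.o.g. that $f(v)\le f(u)$. By (1), we have $g'(v)\le f(u)<1/2$. The new utility of $i$ is therefore
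$$p_i(1-g'(v))\le\iota(p_i)\,p_i(g'(v))\le\iota(p_i)\,p_i(f(u)).$$
This contradicts $\gamma_i>\alpha$.

*Case 2: both agents fall.* Then neither node is sparse. In types (B), (C) and (D) all blue nodes are sparse, so the coloring has type (A). Hence $u$ and $v$ are tied and not adjacent. By (1), $g'(u)=g(u)$ and $g'(v)=g(v)$. This gives the contradiction
$$\gamma_i\gamma_j\le\frac{g'(v)}{g(u)}\cdot\frac{g'(u)}{g(v)}=1.$$

*Case 3: one agent rises and the other falls.* Assume w.l.o.g. that $i$ rises. Then
$$\frac32<\gamma_i\gamma_j\le\frac{f'(v)}{f(u)}\cdot\frac{g'(u)}{g(v)}.$$
For adjacent nodes the right-hand side equals $1$. So the nodes are not adjacent, which excludes type (D). By (1), the right-hand side now equals
$$\frac{s(u)}{s(u)+1}\cdot\frac{a(v)+1}{a(v)}.$$
It follows that $a(v)=1$ and $s(u)>3$.

Node $v$ cannot be crowded. Types (A) and (B) have no crowded node with $a(v)=1$. In type (C), a crowded $v$ would be red, so $u$ would be blue with $s(u)\le1$. Since $v$ is not sparse either, it is tied and has degree $2$.

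Thus $g(v)=1/3$ and $f'(v)=2/3$. From $1<\gamma_j\le3g'(u)\le3f(u)$ we get $f(u)>1/3$. The new utility of $i$ is
$$p_i(2/3)\le\iota(p_i)\,p_i(1/3)\le\iota(p_i)\,p_i(f(u)),$$
again a contradiction. ∎

Every admissible function has $p(1/2)\ge1/2$. Moreover, $2\Lambda\le\rho$ whenever $\Lambda\ge1/2$. With Observation 2, this gives the following.

**Corollary 1.** *Every admissible $p$ satisfies $\mathsf{inst}(p)\le\max\{2,\iota(p)\}$. If each agent $i$ has a $\Lambda_i$-peaked utility with $\Lambda_{\min}\le\Lambda_i\le\Lambda_{\max}$, then an $\alpha$-SE can be computed efficiently for*
$$\alpha=\max\Big\{2(1-\Lambda_{\min}),\ \sqrt{3/2},\ \frac{\Lambda_{\max}}{1-\Lambda_{\max}}\Big\}.$$

The agents need not reach such a state by themselves.

**Theorem 2.** *For every admissible $p$ and every $\alpha\ge1$, some game on a tree with common utility $p$ has a cycle of $\alpha$-profitable swaps.*

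*Proof.* Join a red center to three nodes $u,v,w$, and give each of them $L$ leaves. Choose $L\ge3$ so large that $\alpha\, p(x)<p(1/2)$ for $x=2/(L+2)$ and for $x=1-2/(L+2)$. Let $u$ and $v$ be blue and let $w$ be red. Let $v$ have two blue leaves, and let $u$ and $w$ have one each.

First, the agent on $u$ swaps with the agent on a red leaf of $w$. Then the agent on $w$ swaps with the agent on a blue leaf of $v$. In both swaps, the agent leaving the leaf was segregated and obtains positive utility. Her partner moves from share $2/(L+2)$ or $1-2/(L+2)$ to share $1/2$. So both swaps are $\alpha$-profitable.

Afterwards $(v,w,u)$ is in the initial situation of $(u,v,w)$. The swaps can therefore continue forever. ∎

## 4 Lower Bounds

Throughout this section, all agents have the same admissible utility $p$. Define
$$\iota_*(p)=\sup_{0<z\le1/2}\ \min_{z/2\le x\le z}\frac{R_p(x)}{1+x},$$
and fix $\alpha$ with $1\le\alpha<\iota_*(p)$. We build a graph $H$ in which every coloring has a segregated agent or an $\alpha$-profitable swap. We then attach a graph that supplies swap partners for segregated agents.

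**The Gadget.** By continuity, there are $z\le1/2$ and $0<z'<z/2$ such that
$$p(1-x)>\alpha(1+x)\,p(x)\qquad\text{for all }x\in[z',z].\tag{2}$$
Let $k=\lceil1/z'\rceil$. Choose a multiple $T$ of $2k$ so large that $y=\lceil(T+4^k)/z\rceil$ satisfies $T/(2y)\ge z'$.

The graph $H$ contains a clique of $T$ *hubs*, partitioned into groups of size $2k$. For every nonempty subset of a group, it contains a *probe* adjacent to exactly that subset. One hub is joined by a single edge, the *bridge*, to a connected graph $F$ that is specified later. Finally, each hub receives leaves until its closed neighborhood has size $y$, counting the bridge. Let
$$h=|V(H)|,\qquad \mu=\min\{p(1/\ell):\ \ell=2,\dots,h+1\}>0.$$

An agent is *desperate* if she is on a node of $F$ that is not an end of the bridge, has a neighbor of her own color, and has utility less than $\mu/\alpha$.

**Lemma 2.** *A placement with a desperate agent of each color is not an $\alpha$-SE.*

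*Proof.* Suppose first that the agent on some node $v$ of $H$ is segregated. Let her swap with a desperate agent of the other color. The two are not adjacent. The desperate agent obtains utility $p(1/(\delta(v)+1))\ge\mu$. The segregated agent obtains a neighbor of the other color, and hence positive utility. So the swap is $\alpha$-profitable.

Now suppose that nobody in $H$ is segregated. Then every leaf differs in color from its hub. Some color, say red, occupies at least $T/2$ hubs, and hence at least $k$ hubs of one group. Let $u$ be one of these, and let $x=f(u)$. The closed neighborhood of $u$ contains between $T/2$ and $T+4^k$ red nodes, so $x\in[z',z]$.

Let $q=\lfloor1/x\rfloor\le k$. Choose $q$ red hubs of this group, including $u$, and let $v$ be their probe. The agent on $v$ is not segregated, so she is blue. Her share $x'=1/(q+1)$ satisfies
$$\frac{x}{1+x}\le x'<x.$$
Let the adjacent agents on $u$ and $v$ swap. By Observation 1 and (2), the red agent obtains
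$$p(1-x')\ge\frac{x'}{x}\,p(1-x)\ge\frac{p(1-x)}{1+x}>\alpha\, p(x).$$
By the same two facts, $p$ is increasing on $[0,x]$. So the blue agent obtains $p(1-x)>\alpha\, p(x)\ge\alpha\, p(x')$. ∎

**Balanced Games.** We now choose $F$ so that a color without desperate agents cannot fill half of the graph.

**Theorem 3.** *For every admissible $p$ and every $1\le\alpha<\iota_*(p)$, some balanced game with common utility $p$ has no $\alpha$-SE.*

*Proof.* Choose an integer $t$ such that $p(x)<\mu/\alpha$ whenever $\min\{x,1-x\}\le4/t$. Choose an integer $\kappa\ge\max\{t,h+3\}$ with $\kappa+h$ even.

The graph $F$ contains a clique $X$ of $2^t t\kappa$ nodes, and the bridge ends in $X$. It also contains a rooted tree of *gates*. Each gate is a clique of $\kappa$ new nodes, labeled by a set $\mathcal S$ of red-blue colorings of $X$. The root is labeled by the set of all such colorings. The tree is built recursively.

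- If $|\mathcal S|>t$, choose distinct $\chi_1,\dots,\chi_t\in\mathcal S$. Create $t$ child gates with labels $\mathcal S\setminus\{\chi_1\},\dots,\mathcal S\setminus\{\chi_t\}$. Join every node of the gate to every node of its children.
- If $|\mathcal S|\le t$, the nodes of $X$ show at most $2^t$ color patterns across $\mathcal S$. So some set of $t\kappa$ nodes of $X$ is monochromatic under each coloring in $\mathcal S$. Join every node of the gate to this set.

Finally, attach one leaf to every node of $X$ and to every node of every non-root gate. If there are $P$ such leaves, the whole graph has $n=h+\kappa+2P$ nodes. Let $b=n/2$.

Consider a placement without a desperate blue agent, and let $\chi$ be its coloring of $X$. We claim that every gate whose label contains $\chi$ has at most one blue node. We use induction from the bottom of the tree. It suffices to show that every blue node $v$ of such a gate satisfies $\min\{f(v),g(v)\}\le4/t$, because two blue agents in the gate would then be desperate.

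- Suppose that the gate has no children. Then the closed neighborhood of $v$ consists of $t\kappa$ nodes of one color and at most $2\kappa+1$ further nodes. The bound follows.
- Otherwise, at least $t-1$ children have $\chi$ in their label, and each of them has at most one blue node. The gate itself, its parent and the remaining child contribute at most $3\kappa$ blue nodes, and the leaf of $v$ at most one. So the closed neighborhood of $v$ has at most $3\kappa+t\le4\kappa$ blue nodes, among at least $t\kappa$ nodes.

This proves the claim. In particular, the root has at most one blue node. Moreover, none of the $P$ leaves is blue together with its neighbor, since the agent on that leaf would be desperate. The number of blue agents is thus at most
$$h+1+P<\frac{h+\kappa}{2}+P=b,$$
a contradiction.

So every placement has a desperate blue agent. The same argument applies to red, and Lemma 2 completes the proof. ∎

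**Corollary 2.**

1. *Every admissible $p$ satisfies $\iota(p)/2-1/4\le\mathsf{inst}(p)\le\max\{2,\iota(p)\}$.*
2. *If $p$ is $\Lambda$-peaked with $\Lambda>1/2$, then $\mathsf{inst}(p)\ge\iota_*(p)\ge\Lambda/(1-\Lambda)$. For $\Lambda\ge3-\sqrt6$, we have*
$$\mathsf{inst}(p)=\frac{\Lambda}{1-\Lambda}.$$

*Proof.* Theorem 3 gives $\mathsf{inst}(p)\ge\iota_*(p)$. The upper bounds come from Corollary 1.

For the first part, we may assume that $\iota(p)>1$. Take any $z\le1/2$ with $R_p(z)>1$. By Observation 1, every $x\in[z/2,z]$ satisfies $p(x)\le p(z)$ and $p(1-x)\ge(x/z)\,p(1-z)$. The same observation gives $zR_p(z)\le1$. Hence
$$\frac{R_p(x)}{1+x}\ge\frac{x\,R_p(z)}{z(1+x)}\ge\frac{R_p(z)}{2+z}\ge\frac{R_p(z)}2-\frac14.$$

For the second part, let $z\to0$ in the definition of $\iota_*$ and apply Observation 2. Finally, $\rho\ge\sqrt{3/2}$ holds exactly when $\Lambda\ge3-\sqrt6$. ∎

For example, the admissible utility proportional to $x\sqrt{1-x}$ has infinite intolerance. So no constant factor can be guaranteed for it, although its maximum lies at $2/3$.

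## 5 Unbalanced Populations

By Theorem 3, no single factor works for all admissible utilities in balanced games. This changes at every fixed minority share below one half. Then every minority agent can be given a neighborhood in which both colors are well represented.

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C$ with the following property. For every connected graph and every $1\le b\le(1/2-\varepsilon)n$, there is a coloring with $b$ blue nodes in which every blue node $v$ satisfies*
$$\frac{b}{Cn}\le f(v)\le1-\frac1C.$$
*For arbitrary individual nonnegative concave utilities, serial choice on this coloring yields a $(Cn/b)$-SE. Moreover, no group of agents can permute their nodes so that all members gain more than this factor.*

*Proof.* Let $\eta=\varepsilon/10$ and $\pi=\eta b/n$. Choose $D$ with $e^{-\eta D/8}\le\eta$. A constant $K\ge16$ is fixed below. Constants hidden in $O(\cdot)$ depend only on $\eta$ and $D$. For $U\subseteq V$, let $\operatorname{vol}(U)=\sum_{v\in U}\delta(v)$.

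*Step 1: providing red neighbors.* *Reserve* each node independently with probability $\eta$. Reserved nodes will be red. Call $v$ *exposed* if $\delta(v)\le D$ or if $v$ has fewer than $\eta\delta(v)/2$ reserved neighbors. By the Chernoff bound, the exposed nodes have expected volume at most
$$Dn+\sum_v\delta(v)e^{-\eta\delta(v)/8}=O(n).$$

Let $W$ be the set of nodes that are neither reserved nor exposed. Call $v$ *poor* if fewer than half of its neighbors lie in $W$. A poor node has more than $\delta(v)/4$ reserved neighbors or more than $\delta(v)/4$ exposed neighbors. The first event has probability at most $e^{-\delta(v)/20}$. The nodes of the second kind have at most four times the volume of the exposed nodes. So the poor nodes have expected volume $O(n)$.

*Step 2: providing blue neighbors.* Put each node of $W$ into a set $S$ independently with probability $\pi$. Call $v$ *large* if $\pi\delta(v)>K$. Let $Z_0$ be the set of large nodes $v$ with fewer than $\pi\delta(v)/4$ neighbors in $S$.

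Given the outcome of Step 1, a node that is not poor lies in $Z_0$ with probability at most $e^{-\pi\delta(v)/16}$. Also, the events $v\in Z_0$ and $v\in S$ are then independent. Therefore
$$\mathbb E[\operatorname{vol}(S\cap Z_0)]\le\pi\,\mathbb E[\operatorname{vol}(Z_0)]\le O(n)+\sum_v\pi\delta(v)e^{-\pi\delta(v)/16}=O(n).\tag{3}$$

Start with $Z=Z_0$. While some large node $v\notin Z$ has fewer than $\pi\delta(v)/16$ neighbors in $S\setminus Z$, add it to $Z$. Let $Z_1$ be the set of added nodes. When $v$ is added, it has more than $3\pi\delta(v)/16$ neighbors in $S\cap Z$.

Order $Z$ by time of insertion, with $Z_0$ first. Consider the edges inside $S\cap Z$ whose later end lies in $Z_1$. Counting them by their later end and by their earlier end gives
$$\frac{3\pi}{16}\operatorname{vol}(S\cap Z_1)\le\frac{\pi}{4}\operatorname{vol}(S\cap Z_0)+\frac{\pi}{16}\operatorname{vol}(S\cap Z_1).$$
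Hence $\operatorname{vol}(S\cap Z)\le3\operatorname{vol}(S\cap Z_0)$.

Each node of $Z_1$ has more than $3K/16$ neighbors in $S\cap Z$, so $|Z_1|\le16\operatorname{vol}(S\cap Z_0)/K$. Also, $|Z_0|\le\pi\operatorname{vol}(Z_0)/K$. By (3), $\mathbb E|Z|=O(n/K)$. Fix $K$ so that $\mathbb E|Z|\le\eta n$.

*Step 3: reaching exactly $b$ nodes.* Let $A$ be a largest class of the bipartition of a spanning tree. Give each $v\in A$ a neighbor outside $A$ as its *partner*. Call $v\in A$ *eligible* if the following three conditions hold:

- $v$ is not reserved;
- $v\notin Z$;
- if $\delta(v)\le D$, then its partner is not in $S$, and if $\delta(v)>D$, then $v$ is not exposed.

The last condition fails with probability at most $\eta$. So at most $3\eta n$ nodes of $A$ are ineligible in expectation. Also, $\mathbb E|S|\le\eta b$. By Markov's inequality, there is an outcome with $|S|\le b$ and with at least $(1/2-\varepsilon)n\ge b$ eligible nodes. Color $S\setminus Z$ blue, and add eligible nodes until exactly $b$ nodes are blue.

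Let $v$ be blue. If $v$ is not exposed, its reserved neighbors give $g(v)\ge\eta/4$. Otherwise $\delta(v)\le D$ and its partner is red, so $g(v)\ge1/(D+1)$.

If $v$ is large, it has at least $\pi\delta(v)/16$ neighbors in $S\setminus Z$, so $f(v)\ge\pi/16$. Otherwise $f(v)\ge1/(\delta(v)+1)\ge\pi/(K+1)$. This proves the first claim with $C=\max\{(K+1)/\eta,\ D+1\}$.

By Observation 1, an agent with share $x$ has at least $\min\{x,1-x\}$ times her maximum utility. So no blue agent can gain more than a factor of $Cn/b$ in any deviation. Groups of red agents are excluded by serial choice. ∎

## 6 Computational Complexity Results

One might hope to beat the worst-case factor on instances that do have a more stable placement. We show that this is NP-hard below the same thresholds.

**Theorem 5.** *Fix an admissible $p$ and $1\le\alpha<\iota_*(p)$. Given a game with common utility $p$, it is NP-hard to distinguish the case that it has an exact swap equilibrium from the case that it has no $\alpha$-SE. In particular, this holds for every $\Lambda$-peaked $p$ with $\Lambda>1/2$ and every $1\le\alpha<\Lambda/(1-\Lambda)$.*

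*Proof.* We reduce from Independent Set [Karp, 1972]. Let $(G_0,r)$ be an instance with $2\le r\le|V(G_0)|$. The gadget $H$ of Section 4 has constant size $h$. Set $b=(h+1)r$.

Choose an integer constant $c\ge2$ such that, on $[0,1/c]$, both $x\mapsto p(x)$ and $x\mapsto p(1-x)$ are nondecreasing and smaller than $\mu/\alpha$. Let $F$ consist of $h+1$ disjoint copies of $G_0$ and a clique $Q$ of $cb$ nodes that is joined to all nodes of all copies. The bridge ends in $Q$.

The closed neighborhood of each node $v$ of $F$ contains $Q$. So in every placement, the fraction $x_v$ of blue nodes in this neighborhood is at most $1/c$.

Suppose that $G_0$ has an independent set of size $r$. Place the blue agents on this set in every copy. Two agents of the same color only exchange their utilities by swapping. A red agent who swaps with a non-adjacent blue agent becomes segregated.

It remains to consider a blue agent on $u$ and a red agent on an adjacent node $v$. Both nodes lie in $F$, and the swap leaves $x_u$ and $x_v$ unchanged. The blue agent moves from utility $p(x_u)$ to $p(x_v)$, so she gains only if $x_v>x_u$. The red agent moves from $p(1-x_v)$ to $p(1-x_u)$, so she gains only if $x_u>x_v$. The placement is therefore an exact equilibrium.

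Now suppose that $G_0$ has no independent set of size $r$. Then $F$ has independence number at most $(h+1)(r-1)$. Every placement puts at least $b-h=(h+1)(r-1)+1$ blue agents in $F$, so two of them are adjacent. The clique $Q$ contains two adjacent red agents. By the choice of $c$, all four have utility less than $\mu/\alpha$. In each pair, at least one agent is not on the bridge, and she is desperate. By Lemma 2, there is no $\alpha$-SE. ∎

## 7 Conclusion and Future Work

For admissible utilities, intolerance determines the worst-case instability of two-type Swap Schelling Games up to a factor of about two. For $\Lambda$-peaked utilities with $\Lambda\ge3-\sqrt6$, the instability is exactly $\Lambda/(1-\Lambda)$. A planner can attain this factor without knowing the preferences. Tolerant agents with $\Lambda$-peaked utilities can be placed within a factor below two of stability on every graph.

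The exact instability for $\Lambda<3-\sqrt6$ is not settled here, and we do not expect the constant $\sqrt{3/2}$ to be tight. Our lower bound graphs are very large and contain large cliques, so planar graphs may admit much better factors. We also do not know the optimal dependence on the minority share in Theorem 4. Finally, Lemma 1 relies on there being two colors, and games with more types will need a different argument.

## References

- A. Agarwal, E. Elkind, J. Gan, A. Igarashi, W. Suksompong, and A. A. Voudouris. Schelling games on graphs. *Artif. Intell.*, 301:103576, 2021.
- K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, 143:165–174, 1975.
- D. Bilò, V. Bilò, P. Lenzner, and L. Molitor. Tolerance is necessary for stability: Single-peaked swap Schelling games. In *IJCAI 2022*, pages 81–87, 2022.
- A. Chauhan, P. Lenzner, and L. Molitor. Schelling segregation with strategic agents. In *SAGT 2018*, pages 137–149, 2018.
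- H. Echzell, T. Friedrich, P. Lenzner, L. Molitor, M. Pappik, F. Schöne, F. Sommer, and D. Stangl. Convergence and hardness of strategic Schelling segregation. In *WINE 2019*, pages 156–170, 2019.
- O. Favaron. On a conjecture of Fink and Jacobson concerning $k$-domination and $k$-dependence. *J. Combin. Theory Ser. B*, 39:101–102, 1985.
- T. Friedrich, P. Lenzner, L. Molitor, and L. Seifert. Single-peaked jump Schelling games. arXiv:2302.12107, 2023.
- J. Gadea Harder, S. Krogmann, P. Lenzner, and A. Skopalik. Strategic resource selection with homophilic agents. arXiv:2305.00843, 2023.
- R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.
- L. Kreisel, N. Boehmer, V. Froese, and R. Niedermeier. Equilibria in Schelling games: Computational hardness and robustness. arXiv:2105.06561, 2021.
- J. Ma and H. Wu. Bisections of graphs under degree constraints. arXiv preprint, 2025.
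- L. Narayanan, Y. Sabbagh, and A. A. Voudouris. Diversity-seeking jump games in networks. arXiv:2305.17757, 2023.
- T. C. Schelling. Dynamic models of segregation. *J. Math. Sociol.*, 1(2):143–186, 1971.
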